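# The Price of Consistency in Sequential Decision Making Is a Staircase

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a learner that is trained on $n$ records and then makes irrevocable decisions about a stream of individuals. Its decisions must be *consistent*: two individuals who arrive within $K$ rounds of each other receive outcomes that differ by at most their distance. Heidari and Krause showed that consistency merely delays learning, provided that every hypothesis is known to be fair and the constraint has slack. We remove both assumptions and determine how closely a consistent learner can approach the best fair hypothesis. For $K=n^c$, the optimal approximation factor is a step function of $c$ that jumps exactly at $c=2,4,8,\dots$. It equals $1$ for $c<2$, then $3/2$, then $1+1/\sqrt3$, and it increases to $2$. The height of the $k$-th step is the competitive ratio of fractional bipartite vertex cover when edges arrive in $k$ batches. Our upper bound holds in every metric space, for every class of finite pseudo-dimension, and at every round of an infinite stream.

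## 1 Introduction

A lender or employer who decides cases one at a time creates precedents. An applicant who is treated worse than a recent, similar applicant has evidence of disparate treatment. Heidari and Krause [2018] turned this observation into a constraint on learning: each decision must agree with the previous $K$ decisions, up to the distance between the individuals and a slack $\gamma$. They proved that the constraint adds only $K/\gamma$ rounds to the time needed to learn.

Their theorem assumes that every hypothesis in the class is already fair. Few classes have this property, since the model family and the similarity metric are usually chosen for different reasons. The learner must then discover from data which hypotheses are fair on its population. A hypothesis can pass every check on the training set and later turn out to separate similar people. By that time, the decisions made with it are binding.

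In this work we determine what this costs. The learner has $n$ past records, may never violate consistency, and is compared with the best hypothesis that is fair on the population. The best factor that it can guarantee at every round, up to a vanishing additive term, is as follows.

| Memory $K=n^c$ | $c<2$ | $2<c<4$ | $4<c<8$ | $2^{k-1}<c<2^k$ |
|---|---|---|---|---|
| Optimal factor | $1$ | $3/2$ | $1+1/\sqrt3$ | $r_k$ |

Here $r_k$ is the value of a $k$-round vertex cover game. Theorem 1 gives the algorithm and Theorem 2 gives the matching lower bound. Theorem 3 shows that $r_k$ increases strictly to $2$. Thus consistency is asymptotically free until the memory is *quadratic* in the amount of data. After that, its price rises each time the memory is squared. Without slack, the price can persist for exponentially many rounds.

The steps come from the birthday paradox. A pattern of similarities that constrains typical decisions after $s^2$ arrivals becomes visible after about $s$ arrivals. So $n$ records let the learner plan for $n^2$ rounds, those rounds let it plan for $n^4$, and so on. To reach memory $K$ it must commit $k$ times, and errors accepted under one commitment cannot be recovered under the next.

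### 1.1 Related Work

Individual fairness is due to Dwork et al. [2012]. Rothblum and Yona [2018] showed that its exact form does not generalize from a sample and can be computationally intractable. They therefore allow a small fraction of violating pairs. Online learning with an unknown metric also allows some violations [Gillen et al., 2018; Bechavod et al., 2020]. We allow none. The fraction of violating pairs does not explain the quadratic threshold, since it can be of order $1/n$ for a hypothesis that is fair on $n$ samples.

Gupta and Kamble [2021] and Salem et al. [2021] keep learning possible under unlimited memory by making the constraint one-sided. Petersen et al. [2021] post-process predictions on a given pool of individuals. Lange et al. [2023] repair non-Lipschitz functions using vertex covers of the violation graph, a device we also use. Our Lemma 5 is a real-valued relative of the fact that a random greedy independent set leaves a 2-approximate vertex cover [Veldt, 2022]. The symmetry behind that fact goes back to Ailon et al. [2008].

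For fractional bipartite vertex cover with $k$ batches of edges, Lee and Singla [2020] obtained the ratio $2-2^{1-k}$. Derakhshan et al. [2025] obtained essentially the same ratio in a communication model, using the minimax theorem and the probability that each vertex lies in the optimal cover. We use both ideas. Tang and Zhang [2026], building on Assadi et al. [2026], proved that the ratio is $2$ when the number of batches is unbounded. We borrow their cyclic shifts, and our lower bound for large $k$ is a quantitative version of their result. To our knowledge, the connection between this game and consistent learning, the value of $r_3$, and the strict growth of $r_k$ are new.

## 2 Model and Preliminaries

Let $(\mathcal X,d)$ be a known metric space. Let $\mathcal D$ be an unknown distribution on $\mathcal X\times[0,1]$, with marginal $\mu$ on $\mathcal X$. The learner first receives a *history* of $n$ samples, on which it makes no decisions. In each round $t=1,2,\dots$ it receives $x_t$, outputs $\bar y_t\in[0,1]$, and observes $y_t$. All samples are i.i.d. from $\mathcal D$. The loss of a predictor is $L(h)=\mathbb E|h(x)-y|$.

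**Definition 1 (Consistency [Heidari and Krause, 2018])** *A learner is $(\gamma,K)$-consistent if, for every $\mathcal D$, with probability one,*
$$|\bar y_s-\bar y_t|\le d(x_s,x_t)+\gamma\quad\text{whenever }|s-t|\le K.$$

The class $\mathcal H$ consists of functions $\mathcal X\to[0,1]$ and has pseudo-dimension at most $p$, where $p\ge1$. That is, the sets $\{(x,\theta):h(x)>\theta\}$ have VC dimension at most $p$. To avoid questions of measurability, we take $\mathcal X$ separable and $\mathcal H$ a countable class of Borel functions.

**Definition 2 (Benchmark)** *A function $h$ is fair on a pair $x,x'$ if $|h(x)-h(x')|\le d(x,x')$. We write $\mathrm{OPT}$ for the infimum of $L(h)$ over those $h\in\mathcal H$ that are fair on $\mu\times\mu$-almost every pair.*

These are exactly the hypotheses that a $(0,K)$-consistent learner could follow forever under $\mathcal D$. We assume that at least one exists. The learner does not know which they are.

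**Example 1** *Two groups have labels $1$ and $0$ but are at distance $2/3$, so together they must bear an error of $1/3$. A decision on an individual halfway between them fixes how this error is shared. Suppose that rarer similarities later reveal that one group must bear an error of $1/3$ in any case. The share assigned to the other group was then wasted.*

The following game abstracts this situation.

**Definition 3 (Cover game)** *A board is a finite set $V=V^+\sqcup V^-$ with weights $w_v\ge0$. Edge sets $E_1\subseteq\dots\subseteq E_k\subseteq V^+\times V^-$ are revealed in turn. A strategy maps each prefix $(E_1,\dots,E_j)$ to a fractional cover $z^j\in[0,1]^V$, meaning that $z^j_u+z^j_v\ge1$ for all $uv\in E_j$. Its cost is $\sum_vw_v\max_jz^j_v$. Let $\tau$ be the minimum weight of a vertex cover of $E_k$. We define $r_k$ as the least $r$ such that every board has a strategy whose cost is always at most $r\tau$.*

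On each board the strategies form a compact convex set, and the cost is convex and continuous. So the least $r$ is attained and the minimax theorem applies. Clearly $r_1=1$ and $r_k\le r_{k+1}$. Section 5 shows that $r_k<2$.

We will use a probabilistic form of the game. A *$k$-scenario* is a random tuple $(E_1,\dots,E_{k-1},C)$, where the edge sets are nested and $C\subseteq V$ covers all their edges. Put $z^k=\mathbf 1_C$. A strategy for the first $k-1$ rounds is *$r$-good* if
$$\mathbb E\max_{j\le k}z^j_v\le r\Pr[v\in C]\quad\text{for every }v.$$

**Lemma 1** *The value $r_k$ is the least $r$ for which every $k$-scenario has an $r$-good strategy.*

**Proof** Given a scenario, add a dummy vertex to each side. Form $E_k$ from $E_{k-1}$ by joining every $v\in C$ to the opposite dummy. Since $C$ covers $E_k$, for every choice of weights some strategy satisfies
$$\sum_vw_v\big(\mathbb E\max_jz_v^j-r_k\Pr[v\in C]\big)\le0.$$
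By the minimax theorem, one strategy makes every bracket nonpositive. It must give the dummies the value $0$, so $z^k\ge\mathbf 1_C$, and it is $r_k$-good.

Conversely, take any board and any distribution of edge sequences, and let $C$ be a minimum cover of $E_k$. An $r$-good strategy has expected cost at most $r\,\mathbb E\tau$. The minimax theorem gives $r_k\le r$. ∎

Finally, a consistent learner never gets stuck. Write $J_s(x)=[\bar y_s-d(x,x_s),\,\bar y_s+d(x,x_s)]$.

**Proposition 1 ([McShane, 1934; Heidari and Krause, 2018])** *Suppose that finitely many decisions satisfy $|\bar y_s-\bar y_{s'}|\le d(x_s,x_{s'})$ in pairs. Then for every $x$, the intervals $J_s(x)$ and $[0,1]$ have a common point.*

Indeed, the intervals meet in pairs by the triangle inequality. We will also use the fact that if closed intervals $I$ and $J$ meet, then projecting onto $I$ and then onto $J$ is the same as projecting onto $I\cap J$.

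## 3 Algorithm

Our algorithm, *Consistently Follow The Survivors* (CFTS), runs in $k$ epochs. At the start of an epoch it discards the hypotheses that have been unfair on some observed pair. It combines a few of the survivors into a predictor that hedges against later discards. As in the algorithm of Heidari and Krause, each prediction is then moved to the nearest permitted value.

### 3.1 Combining the Survivors

Fix $m\ge2$, and let $\Omega=\mathbb Z_m^{k-1}$ and $M=|\Omega|$. For $\omega\in\Omega$ and $j\le k$, let $N_j(\omega)$ be the set of elements that share the first $j-1$ coordinates of $\omega$. These sets are the *nodes* of an $m$-ary tree with leaf set $\Omega$. Below, $\omega$ is a uniformly random leaf.

**Lemma 2** *Each node $N$ has a monotone function $\varphi_N:2^\Omega\to[0,1]$ such that $\varphi_N(B)$ depends only on $B\cap N$, and for all $B\subseteq\Omega$,*
$$\mathbb E\max_j\varphi_{N_j(\omega)}(B)\le r_k\Pr[\omega\in B],\qquad \mathbb E\max_j\big(1-\varphi_{N_j(\omega)}(B)\big)\le r_k\Pr[\omega\notin B].\tag{1}$$
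*In particular, $\varphi_N(\emptyset)=0$ and $\varphi_N(\Omega)=1$.*

**Proof** Take vertices $A^+$ and $A^-$ for every $A\subseteq\Omega$. Let $E_j$ contain $A^+B^-$ whenever $A\cup B\supseteq N_j(\omega)$. Let $C$ consist of both copies of each set that contains $\omega$. Take an $r_k$-good strategy. For every $j\le k$, the vector $z^j$ covers $E_j$ and depends only on $N=N_j(\omega)$; call it $z^N$. Put
$$\varphi_N(B)=\min\{z^N(A^-):A\supseteq B\cap N\}.$$
Then $\varphi_N(B)\le z^N(B^-)$. Every $A^-$ in the minimum is adjacent to $(\Omega\setminus B)^+$, so $1-\varphi_N(B)\le z^N((\Omega\setminus B)^+)$. Goodness now gives (1). ∎

For $a\in[0,1]^\Omega$, let $B_\theta=\{\omega:a_\omega>\theta\}$ and define the Choquet integral
$$\Phi_N(a)=\int_0^1\varphi_N(B_\theta)\,d\theta.$$
It depends only on the coordinates in $N$. By monotonicity and a shift of $\theta$, it is 1-Lipschitz in the maximum norm. For $y\in[0,1]$,
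$$|\Phi_N(a)-y|\le\int_y^1\varphi_N(B_\theta)\,d\theta+\int_0^y\big(1-\varphi_N(B_\theta)\big)\,d\theta.$$
Applying (1) under the integrals gives
$$\mathbb E\max_j|\Phi_{N_j(\omega)}(a)-y|\le r_k\,\mathbb E|a_\omega-y|.\tag{2}$$

For a set $P$ of vectors or functions, let $\mathrm{Agg}(P)$ be the convex hull of all $\Phi_N((\mathbf a_\omega)_{\omega\in N})$. Here $N$ is any node, each $\mathbf a_\omega$ lies in $P$, and $\Phi_N$ acts pointwise. Write $\|\cdot\|_n$ for the mean absolute value of the coordinates of a vector in $\mathbb R^n$.

**Lemma 3** *Let $P\subset[0,1]^n$ be finite and let $\mathbf y\in[0,1]^n$. Suppose that nonempty subsets $P_1\supseteq\dots\supseteq P_k$ of $P$ are revealed in turn. There is a rule that chooses $\mathbf b^j\in\mathrm{Agg}(P_j)$ after seeing $P_1,\dots,P_j$ and always achieves*
$$\big\|\max_j|\mathbf b^j-\mathbf y|\big\|_n\le r_k\min_{\mathbf a\in P_k}\|\mathbf a-\mathbf y\|_n+\frac{k-1}{\sqrt m}.$$

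**Proof** The rules form a compact convex set, the left side is convex, and there are finitely many sequences. By the minimax theorem, it suffices to prove the bound in expectation for a known distribution of sequences.

Label the tree at random. The root receives a sample of $P_1$. The children of a level-$j$ node receive independent samples of $P_{j+1}$, conditioned on the labels along the path to that node. For each leaf $\omega'$, let $\mathbf a_{\omega'}$ be an element of its label that is closest to $\mathbf y$.

The labels $P_1,\dots,P_k$ along the path to an independent uniform leaf $\omega$ have the prescribed distribution. Let $\mathbf Q^j=\Phi_{N_j(\omega)}((\mathbf a_{\omega'})_{\omega'})$, which lies in $\mathrm{Agg}(P_j)$. Define
$$\mathbf b^j=\mathbb E[\mathbf Q^j\mid P_1,\dots,P_j],\qquad \boldsymbol\Delta^j=\mathbb E[\mathbf Q^j\mid P_1,\dots,P_k]-\mathbf b^j.$$
Jensen's inequality and (2) give
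$$\mathbb E\big\|\max_j|\mathbf b^j+\boldsymbol\Delta^j-\mathbf y|\big\|_n\le r_k\,\mathbb E\|\mathbf a_\omega-\mathbf y\|_n.$$
Since $\boldsymbol\Delta^k=0$, it remains to show that for $j<k$ each coordinate $\Delta$ of $\boldsymbol\Delta^j$ has $\mathbb E\Delta^2\le1/m$.

Let $Q$ be the same coordinate of $\mathbf Q^j$. The variable $\Delta$ is a function of the labels on the path, and has mean zero given the first $j$ of them. Hence $\mathbb E\Delta^2=\mathbb E[Q\Delta]$. Given the labeled tree, $Q$ depends on $\omega$ only through $N_j(\omega)$. So $\mathbb E[Q\Delta]=\mathbb E[Q\bar\Delta]$, where $\bar\Delta$ is the average of $\Delta$ over the leaves of that node.

Given the first $j$ labels, the $m$ child subtrees contribute independent centered terms to $\bar\Delta$. Thus $\mathbb E\bar\Delta^2\le\mathbb E\Delta^2/m$. As $|Q|\le1$, we get $\mathbb E\Delta^2\le(\mathbb E\Delta^2/m)^{1/2}$, which proves the claim. ∎

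The *trace* of a hypothesis is its vector of values on the history, rounded down to multiples of $1/m$. We apply Lemma 3 with $P$ the set of all traces and $\mathbf y$ the labels of the history.

> **Algorithm 1: CFTS**
>
> **Input:** the history, $K$, $m$, and epoch lengths $n=n_0\le n_1\le\dots\le n_k$. Put $T_0=0$ and $T_j=n_1+\dots+n_j$.
>
> **For** $t=1,2,\dots$:
>
> 1. If $t=T_{j-1}+1$ for some $j\le k$:
>    - Let $\mathcal H_j$ be the set of hypotheses that are fair on all pairs of contexts seen so far, including the history. Let $P_j$ be the set of their traces.
>    - Obtain $\mathbf b^j\in\mathrm{Agg}(P_j)$ from Lemma 3. In its representation, replace each trace by a member of $\mathcal H_j$ with that trace. This gives $f_j\in\mathrm{Agg}(\mathcal H_j)$.
>    - Set $f\leftarrow f_j$. (If $\mathcal H_j$ is empty, use any $f$.)
> 2. Receive $x_t$. Let $S_t=\{s<t:s\le T_k\text{ or }s\ge t-K\}$.
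> 3. Output the point $\bar y_t$ of $\bigcap_{s\in S_t}J_s(x_t)$ that is nearest to $f(x_t)$.

The first $T_k$ decisions are respected forever, and we call them *anchors*. If $s<s'$ both lie in $S_t$, then $s\in S_{s'}$. So Proposition 1 applies at every round, and CFTS is $(0,K)$-consistent.

**Theorem 1** *Let $k\ge1$ and $0<c<2^k$. There are constants $A,\delta>0$, depending only on $k$ and $c$, with the following property. For all $n\ge2$ and $K\le n^c$, the parameters of CFTS can be chosen so that, for every metric space, class and distribution,*
$$\mathbb E|\bar y_t-y_t|\le r_k\,\mathrm{OPT}+A\,p\,n^{-\delta}\qquad\text{for all }t\ge1.$$

### 3.2 Analysis

We measure the unfairness of a function $f:\mathcal X\to[0,1]$ in two ways:
$$\mathrm{dist}_T(f)=\mathbb E\min_g\frac1T\sum_{i=1}^T|f(x_i)-g(x_i)|,\qquad \mathrm{viol}(f)=\mathbb E\big(|f(x_1)-f(x_2)|-d(x_1,x_2)\big)_+.$$
Here the $x_i$ are i.i.d. from $\mu$, and $g$ ranges over $[0,1]$-valued functions that are fair on all pairs of this sample. The first lemma says that fairness on $s$ points certifies near-fairness on almost $s^2$ points.

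**Lemma 4** *Let $2\le s\le T$. Let $\mathcal H(S)$ be the set of hypotheses that are fair on all pairs of an i.i.d. sample $S$ of size $s$. Then*
$$\mathbb E\sup_{h\in\mathcal H(S)}\mathrm{dist}_T(h)=O\big(pT\ln T/s^2\big).$$

**Proof** Round $h$ up to multiples of $1/T$. Join two sample points if their rounded values differ by more than their distance plus $1/T$. If $h\in\mathcal H(S)$, this graph has no edge inside $S$.

Let $Z$ be a fresh sample of size $T$. Take a maximum matching of the graph on $Z$, with $\nu$ edges and unmatched set $I$. On $I$ we have $|h(x)-h(x')|\le d(x,x')+2/T$. So the fair function
$$g(x)=\min\big\{1,\ \min_{x'\in I}(h(x')+d(x,x'))\big\}$$
is within $2/T$ of $h$ on $I$. Hence $\mathrm{dist}_T(h)\le2/T+\mathbb E[2\nu/T]$. If $\mathrm{dist}_T(h)>2/T+\epsilon$, it follows that $\nu\ge\epsilon T/4$ with probability at least $\epsilon/2$.

Now condition on the combined sample, so that $S$ is a uniform $s$-subset of at most $2T$ indices. By Sauer's lemma, $\mathcal H$ induces at most $(2T^2+1)^p$ graphs on them. Fix a graph and a matching in it with at least $\epsilon T/4$ edges. Keep each index independently with probability $s/(4T)$. The kept set contains no matching edge with probability at most $\exp(-\epsilon s^2/(64T))$, and it has size at most $s$ with probability at least $1/2$. By monotonicity, $S$ contains no matching edge with probability at most twice this exponential. Therefore
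$$\Pr\Big[\sup_{h\in\mathcal H(S)}\mathrm{dist}_T(h)>\frac2T+\epsilon\Big]\le\frac4\epsilon(2T^2+1)^p\exp\Big(-\frac{\epsilon s^2}{64T}\Big).$$
This is at most $1/T$ when $\epsilon$ is a sufficiently large constant times $pT\ln T/s^2$. ∎

A single bad precedent can bind many later decisions. The next lemma shows that, with i.i.d. arrivals, this effect is small in expectation. Write $\|\cdot\|_\mu$ for the $L_1(\mu)$ norm.

**Lemma 5** *Let $F_0:\mathcal X\to[0,1]$, and let $x_1,x_2,\dots$ be i.i.d. from $\mu$. Put $\bar y_i=F_{i-1}(x_i)$, and let $F_i(x)$ be the projection of $F_{i-1}(x)$ onto $J_i(x)$. Then for $i\le T$,*
$$\mathbb E\|F_i-F_0\|_\mu\le4\,\mathrm{dist}_{2T}(F_0),\qquad T\,\mathbb E\,\mathrm{viol}(F_T)\le4\,\mathrm{dist}_{2T}(F_0).$$

**Proof** By Proposition 1 and induction, $F_i(x)$ is the projection of $F_0(x)$ onto $J_1(x)\cap\dots\cap J_i(x)$. These intervals are nested, so $F_i(x)$ moves monotonically away from $F_0(x)$. The value at a point that has already arrived never changes again.

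Condition on the first $2T$ points but not on their order. Let $g$ be a fair function that is closest to $F_0$ on them. We claim that $\sum_x|F_i(x)-g(x)|$, summed over these points, is a supermartingale.

Consider two points $x,x'$ that have not yet arrived, with $\lambda=F_i(x)-F_i(x')-d(x,x')>0$. If $x$ arrives next, the value at $x'$ rises by $\lambda$. If $x'$ arrives next, the value at $x$ falls by $\lambda$. The two events are equally likely. The residual $e=F_i-g$ satisfies $e(x)-e(x')\ge\lambda$, so by convexity
$$|e(x)-\lambda|+|e(x')+\lambda|\le|e(x)|+|e(x')|.$$
Every change of value arises from such a pair, and summing over pairs proves the claim.

The triangle inequality now gives
$$\mathbb E\sum_{i=1}^{2T}|\bar y_i-F_0(x_i)|\le4T\,\mathrm{dist}_{2T}(F_0).$$
Put $D_i=\mathbb E\|F_i-F_0\|_\mu$. Since $x_i$ is independent of $F_{i-1}$, the left side equals $D_0+\dots+D_{2T-1}$. The $D_i$ are nondecreasing, which gives the first bound.

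Because values move monotonically, $D_i-D_{i-1}=\mathbb E\,\mathrm{viol}(F_{i-1})$. Moreover, $F_i$ is the pointwise median of $F_{i-1}$ and two 1-Lipschitz functions, so $\mathrm{viol}(F_i)\le\mathrm{viol}(F_{i-1})$. Thus $T\,\mathbb E\,\mathrm{viol}(F_T)\le D_T$. ∎

After the last epoch, an error could still be handed from one window to the next indefinitely. The anchors prevent this. Let $F(x)$ be the projection of $f_k(x)$ onto $\bigcap_{s\le T_k}J_s(x)$.

**Lemma 6** *Let $b,\ell$ be positive integers and let $R=Kb\ell$. For every $t>T_k$,*
$$\mathbb E|\bar y_t-F(x_t)|\le R\,\mathbb E\,\mathrm{viol}(F)+\frac2b+(R+1)\big(e^{-n_k/(2K)}+2^{-\ell}\big).$$

**Proof** Suppose that $\bar y_t>F(x_t)$. The opposite sign leads to the same three cases below. Then $\bar y_t=\bar y_s-d(x_s,x_t)$ for some $s>T_k$ with $t-K\le s<t$. Repeat this step until reaching a round $s_0>T_k$ with $\bar y_{s_0}\le F(x_{s_0})$.

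We obtain a chain from $s_0$ to $t$. Each link spans at most $K$ rounds, and along it the decision drops by the distance between its two contexts, which we call its length. So the total length is at most $1$. There are three cases.

- **The chain starts at $s_0\ge t-R$.** Then $\bar y_t-F(x_t)\le F(x_{s_0})-F(x_t)-d(x_{s_0},x_t)$. Contexts after round $T_k$ are independent of $F$. Summing over the possible $s_0$ gives the first term.
- **Some $x_s$ on the chain is within $1/b$ of an anchor $x_a$.** Then
$$\bar y_t\le\bar y_s-d(x_s,x_t)\le\bar y_a-d(x_a,x_t)+2/b\le F(x_t)+2/b.$$
- **Neither holds.** The last $b\ell$ links lie in rounds $[t-R,t]$, and fewer than $b$ of them are longer than $1/b$. So some $\ell$ consecutive links all have length at most $1/b$.

We bound the probability of the last case. Call $x$ *heavy* if its closed ball of radius $1/b$ has mass at least $1/(2K)$, and *light* otherwise. The probability that some non-anchor context in $[t-R,t]$ is heavy but has no anchor in its ball is at most $(R+1)e^{-n_k/(2K)}$. Outside this event, the $\ell$ short links join light contexts. There are at most $(R+1)K^\ell$ choices for their rounds, and each choice occurs with probability at most $(2K)^{-\ell}$. ∎

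**Proof of Theorem 1** Let $W=\int\max_j|f_j(x)-y|\,d\mathcal D(x,y)$. We bound $\mathbb EW$ and then compare the decisions with $W$.

Any $h$ that is admissible in Definition 2 lies in $\mathcal H_k$ almost surely. By Lemma 3, the empirical version of $W$ on the history is at most $r_k$ times the empirical loss of $h$, plus $(k-1)/\sqrt m$, plus $3/m$ for rounding.

To pass to $\mathcal D$, we use standard facts about Rademacher complexity [Mohri et al., 2018]. It is at most $\sqrt{2\ln q/n}$ for a set of $q$ vectors in $[0,1]^n$. It does not increase under convex hulls or 1-Lipschitz maps of the coordinates, and it is subadditive under pointwise maxima. Twice its expectation bounds the expected largest excess of a true mean over an empirical mean.

For a fixed $\theta$, the functions $x\mapsto\varphi_N(\{\omega:h_\omega(x)>\theta\})$ have at most $kM(n+1)^{pM}$ restrictions to the history. Integrating over $\theta$ bounds the complexity of $\mathrm{Agg}(\mathcal H)$. Hence
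$$\mathbb EW\le r_k\mathrm{OPT}+\frac{k-1}{\sqrt m}+\frac3m+O_k\Big(\sqrt{pM\ln n/n}\Big).\tag{3}$$

Let $G_j(x)$ and $G_j'(x)$ be the projections of $f_j(x)$ onto the intervals permitted by the first $T_{j-1}$ and the first $T_j$ decisions, respectively. Epoch $j$ is the process of Lemma 5 started from $G_j$. It ends at $G'_j$, and $G'_k=F$.

Projection between two 1-Lipschitz functions preserves fairness and does not increase pointwise differences. So $\mathrm{dist}_T(G_j)\le\mathrm{dist}_T(f_j)$. The functional $\mathrm{dist}_T$ is convex. Since $\Phi_N$ is 1-Lipschitz in the maximum norm, it maps fair functions to fair functions, and
$$\mathrm{dist}_T\big(\Phi_N((h_\omega)_\omega)\big)\le\sum_\omega\mathrm{dist}_T(h_\omega).$$
Every member of $\mathcal H_j$ is fair on a sample of size $n_{j-1}$. Lemma 4 therefore gives
$$\epsilon_j:=4\,\mathbb E\,\mathrm{dist}_{2n_j}(G_j)=O\big(Mp\,n_j\ln n_j/n_{j-1}^2\big).\tag{4}$$

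We have $G_1=f_1$. For $j>1$, the value $G'_{j-1}(x)$ lies in the interval that defines $G_j(x)$. So $G_j(x)$ lies between $f_j(x)$ and $G'_{j-1}(x)$. By induction,
$$|G_j(x)-y|\le\max_{i\le j}|f_i(x)-y|+\sum_{i<j}|G'_i(x)-G_i(x)|.$$
Each $(x_t,y_t)$ is independent of the past. Lemmas 5 and 6 thus give, for every $t$,
$$\mathbb E|\bar y_t-y_t|\le\mathbb EW+\sum_{j\le k}\epsilon_j+\frac{R\epsilon_k}{n_k}+\frac2b+(R+1)\big(e^{-n_k/(2K)}+2^{-\ell}\big).\tag{5}$$

Choose $\alpha\in(1,2)$ with $\alpha^k>c$, and set
$$n_j=\lceil n^{\alpha^j}\rceil,\qquad m=\lceil n^{(2-\alpha)/(2k)}\rceil,\qquad b=\ell=\lceil n^{(\alpha^k-c)/2}\rceil.$$
Then $M=O_k(n^{(2-\alpha)/2})$ and $n_j/n_{j-1}^2=O(n^{-(2-\alpha)})$. Also $R\le4n_k$ and $n_k/K\ge n^{\alpha^k-c}$. So every error term in (3)–(5) is $O(pn^{-\delta})$ for some $\delta>0$. ∎

## 4 Tightness

The factor $r_k$ cannot be improved, even by a randomized learner with unlimited computation and a small amount of slack.

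**Theorem 2** *Let $k\ge2$, $c>2^{k-1}$ and $1\le r<r_k$. There are a metric space, a finite class $\mathcal H$, and constants $\kappa,\gamma_0,\delta>0$ with the following property. Let $n$ be sufficiently large, $K\ge n^c$ and $\gamma\le\gamma_0$. For every $(\gamma,K)$-consistent learner there is a distribution with binary labels on which*
$$\mathbb E|\bar y_t-y_t|\ge r\,\mathrm{OPT}+\kappa\qquad\text{for all }K/2\le t\le K.$$
*If $\gamma=0$, the bound also holds for all $K\le t\le\exp(n^\delta)$.*

**Proof** By the definition of $r_k$ and compactness, there are a board of total weight $1$ and a constant $\kappa_0>0$ such that every strategy costs at least $r\tau+\kappa_0$ on some edge sequence. Put $\epsilon=\gamma_0=\kappa_0/24$. We will turn the learner into a strategy.

*The metric.* A *slot* is a pair $(e,j)$ with $e\in V^+\times V^-$ and $j\le k$. There are two kinds of contexts. An *applicant* has a type $v\in V$, and a token in $\mathbb N$ for each slot $(e,j)$ with $v\in e$. A *hub* consists of a slot and a token. An applicant is *attached* to a hub if it carries that token in that slot.

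An attached pair has distance $1/3$. Applicants from opposite sides with no common hub have distance $1$. All other distinct pairs have distance $2/3$. This is a metric, because no pair at distance $1$ is joined by two steps of length $1/3$.

*The class.* Applicants with types in $V^+$ have label $1$, and all other contexts have label $0$. For each $C\subseteq V$, define $h_C$ to be

- $1-\frac13\mathbf 1[u\in C]$ on applicants of type $u\in V^+$;
- $\frac13\mathbf 1[v\in C]$ on applicants of type $v\in V^-$;
- $\frac23-\frac13\mathbf 1[u\in C]$ on hubs of a slot $(uv,j)$, where $u\in V^+$.

*The distribution.* Put $s_1=1$, $t_j=\lceil s_j\ln^2n\rceil$ and $s_{j+1}=\lceil(n+t_j)^2\ln n\rceil$. Then $s_k$ and $t_k$ are $n^{2^{k-1}+o(1)}$, so $t_k<K/2$ for large $n$.

Fix an edge sequence. Each slot $(uv,j)$ has three pools of $s_j$ indexed tokens: one for type $u$, one for type $v$, and one for hubs. The three pools are identical if $uv\in E_j$, and disjoint otherwise. Different slots use different tokens. The tokens receive their names in $\mathbb N$ through a uniformly random injection into $\{1,\dots,3k|V|^2s_k\}$.

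With probability $\epsilon$, a sample is a hub of a uniformly random slot. Otherwise it is an applicant, of type $v$ with probability $w_v$. All its tokens are drawn independently and uniformly from the relevant pools.

In the support, attachments and common hubs arise only from edges of $E_k$. If $C$ covers $E_k$, then $h_C$ differs by at most $1/3$ on attached pairs, and by at most $2/3$ on opposite applicants with a common hub. On all other pairs, fairness is immediate from the ranges of $h_C$. Hence
$$\mathrm{OPT}\le\tau/3+\epsilon.\tag{6}$$

*The learner's covers.* For each of the $s_j$ hubs of a slot $(e,j)$ in the support, take the first decision made on it and project it onto $[1/3,2/3]$. Use $1/2$ if the hub does not arrive in the first $t_j$ rounds. Let $\theta_{e,j}$ be the average of these numbers. For $u\in V^+$ and $v\in V^-$, put
$$z_u^j=\max_{e\in E_j,\ e\ni u}(2-3\theta_{e,j}),\qquad z_v^j=\max_{e\in E_j,\ e\ni v}(3\theta_{e,j}-1),$$
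where an empty maximum is $0$. Then $z^j$ is a fractional cover of $E_j$.

With probability $1-o(1)$, every hub of every slot $(e,j)$ arrives by round $t_j$. Condition on a past in which this happens, and let $t_k<t\le K$. Take $e=uv\in E_j$. An applicant of type $u$ in round $t$ is attached to a uniformly random hub of $(e,j)$. By consistency, its decision exceeds the first decision on that hub by at most $1/3+\gamma$. Since losses are also nonnegative, its expected loss is at least $2/3-\theta_{e,j}-\gamma$. Likewise, an applicant of type $v$ has expected loss at least $\theta_{e,j}-1/3-\gamma$. So for every naming of the tokens,
$$\mathbb E|\bar y_t-y_t|\ge\frac13\sum_vw_v\,\mathbb E\max_jz_v^j-\epsilon-\gamma-o(1).\tag{7}$$

Now let $\gamma=0$ and $\delta=(c-2^{k-1})/2$. With probability $1-o(1)$, every hub appears in every $K$ consecutive rounds up to round $\exp(n^\delta)$. This follows from a union bound, since a given hub misses a given window with probability $\exp(-\Omega(K/s_k))$. On this event, all decisions on a hub equal the first one, and one of them is always within the window. So (7) also holds for these later rounds.

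*The covers do not anticipate.* Take two edge sequences that agree through $E_j$. Couple their samples so that they use the same types, slots and token indices. Among the first $n+t_j$ samples, some index repeats within a slot of level above $j$ with probability $O((n+t_j)^2/s_{j+1})=o(1)$. Without such a repeat, the two samples have the same pattern of equal tokens. After random naming, their laws are therefore within $o(1)$ in total variation.

Given $E_j$, the cover $z^j$ is a function of these samples and the learner's coins. Let $\hat z^j(E_1,\dots,E_j)$ be its expectation, including over the naming, under the sequence $(E_1,\dots,E_j,E_j,\dots,E_j)$. Then $\hat z$ is a strategy in the cover game, and $\mathbb Ez^j=\hat z^j+o(1)$ under every sequence.

Choose a sequence on which $\hat z$ costs at least $r\tau+\kappa_0$. By Jensen's inequality, some naming satisfies
$$\sum_vw_v\,\mathbb E\max_jz^j_v\ge r\tau+\kappa_0-o(1).$$
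With (6), (7) and $r<2$, this gives
$$\mathbb E|\bar y_t-y_t|\ge r\,\mathrm{OPT}+\kappa_0/3-3\epsilon-\gamma_0-o(1).$$
So $\kappa=\kappa_0/7$ suffices. ∎

## 5 The Heights of the Steps

**Theorem 3** *We have $r_1=1$, $r_2=3/2$ and $r_3=1+1/\sqrt3$. The sequence $r_k$ is strictly increasing, and*
$$2-O(k^{-1/3})\le r_k\le2-\frac1{36k^2}.$$

**Proof** We use Lemma 1 throughout. Call $\mathbb E[\mathbf 1[v\notin C]\max_{j<k}z_v^j]$ the *waste* at $v$. A strategy is $(1+\rho)$-good exactly when the waste at each $v$ is at most $\rho\Pr[v\in C]$.

*The general upper bound.* For a vertex $v$, let $q_j=\Pr[v\in C\mid E_1,\dots,E_j]$ for $j<k$, and let $q_k=\mathbf 1[v\in C]$. Let $\theta$ be uniform on $[\frac12-\beta,\frac12+\beta]$, where $\beta=1/(18k)$. Play $z_v^j=\Pr_\theta[\theta\le q_j]$. This is a cover, because the values of $q_j$ at the two ends of an edge of $E_j$ sum to at least $1$.

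Let $\theta^+$ be the first $q_j$ that is at least $\theta$; it exists when $v\in C$. Conditioning at the first such $j$ gives
$$\Pr[\max_jq_j\ge\theta]=\mathbb E\big[\mathbf 1[v\in C]/\theta^+\big].$$
The numbers $q_1,\dots,q_{k-1}$ cut the range of $\theta$ into at most $k$ pieces, so $\mathbb E_\theta[\theta^+-\theta]\ge\beta/k$. Also $1/\theta^+\le1/\theta-(\theta^+-\theta)$. By symmetry about $1/2$, we have $\mathbb E[1/\theta]\le2/(1-4\beta^2)\le2+9\beta^2$. Hence
$$r_k\le2+9\beta^2-\beta/k=2-1/(36k^2).$$

*The upper bound for two rounds.* Playing $q_1^2/(q_1^2+(1-q_1)^2)$ gives conditional waste at most $q_1/2$. This recovers the bound of Lee and Singla.

*The upper bound for three rounds.* Let $\rho=1/\sqrt3$, and define
$$g(\lambda)=\begin{cases}\rho\lambda&\lambda\le\rho,\\ \frac12+\frac\rho4\big(\lambda-\frac1\lambda\big)&\rho\le\lambda\le\frac1\rho,\\ 1-\frac\rho\lambda&\lambda\ge\frac1\rho,\end{cases}\qquad S(a)=\begin{cases}\rho-a+\rho a^2&a\le\rho,\\ \frac{(1-\rho a)^2}{4\rho}&\rho\le a\le\frac1\rho,\\ 0&a\ge\frac1\rho.\end{cases}$$
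Then $g$ is an increasing bijection from $[0,\infty]$ to $[0,1]$, with $g(\lambda)+g(1/\lambda)=1$ and $S(a)=\rho-a\,g(1/a)$. The function $S$ is convex, differentiable and nonincreasing. Moreover,
$$\min_{a\ge0}\big(\rho a+\lambda S(a)\big)=g(\lambda).\tag{8}$$
Indeed, in the three ranges of $\lambda$ the minimizers are $0$, $(1-\rho/\lambda)/(2\rho)$ and $(1-2\rho/\lambda)/\rho$. Substituting them and using $3\rho^2=1$ gives (8).

Let $q_v=\Pr[v\in C\mid E_1,E_2]$ and $G(q)=g(q/(1-q))$. Play $z_v^2=G(q_v)$, which covers $E_2$. Put
$$\psi(z,q)=(1-q)\max\{z,G(q)\}-\rho q.$$
With $a=(1-q)/q$, we have $(1-q)G(q)-\rho q=-qS(a)$. So $\psi(0,q)\le0$, and $\psi$ is nonincreasing in $q$. Let $z^1_v$ be the largest $z\in[0,1]$ with $\mathbb E[\psi(z,q_v)\mid E_1]\le0$. The waste is then at most $\rho\Pr[v\in C]$. It remains to show that $z^1$ covers $E_1$.

Fix $z\in(0,1)$, and choose $\lambda$ with $g(\lambda)=1-z$. If $G(q)\ge z$, then (8) gives
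$$\lambda\psi(z,q)+\psi(1-z,1-q)=q\big(g(\lambda)-\rho a-\lambda S(a)\big)\le0.$$
If $G(q)<z$, the left side is again nonpositive, by the same argument applied to $(1-z,1-q,1/\lambda)$. For $uv\in E_1$ we have $q_v\ge1-q_u$, so $\lambda\psi(z,q_u)+\psi(1-z,q_v)\le0$. Taking expectations given $E_1$ shows that $z_u^1\ge z$ or $z_v^1\ge1-z$. Since $z$ was arbitrary, $z^1_u+z^1_v\ge1$.

For the lower bounds we use the following consequence of Lemma 2.

**Lemma 7** *Let $\sigma_1,\dots,\sigma_k$ be a finite Markov chain with rational transition probabilities and $\sigma_k\in\{0,1\}$. There are numbers $\chi_j(\sigma)\in[0,1]$, with $\chi_k(\sigma)=\sigma$, such that from every starting time $j$ and state $\sigma$,*
$$\mathbb E\max_{i\ge j}\chi_i(\sigma_i)\le r_k\Pr[\sigma_k=1],\qquad\mathbb E\max_{i\ge j}\big(1-\chi_i(\sigma_i)\big)\le r_k\Pr[\sigma_k=0].\tag{9}$$

To prove the lemma, let $m\ge2$ be a common denominator, and let coordinate $i$ of a leaf drive the step from time $i$ to time $i+1$. Let $B_{j,\sigma}$ be the set of leaves whose coordinates $j,\dots,k-1$ lead from $\sigma$ to $1$. For a uniform shift $\xi\in\Omega$, define
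$$\chi_j(\sigma)=\mathbb E_\xi\,\varphi_{N_j(\xi)}(\xi+B_{j,\sigma}).$$
Apply the first part of (1) to $B=(\xi+B_{j,\sigma})\cap N_j(\xi)$. Keep only the levels $i\ge j$ and the leaves $\omega=\xi+\zeta$ with $\zeta\in N_j(0)$, and divide by the probability of that node.

Fix $\zeta$, and let $\sigma_i$ be the state to which it leads. Let $\xi'=\xi+(\zeta_1,\dots,\zeta_{i-1},0,\dots,0)$. Then $N_i(\omega)=N_i(\xi')$, and on this node $B$ agrees with $\xi'+B_{i,\sigma_i}$. Since $\xi'$ is uniform, $\mathbb E_\xi\,\varphi_{N_i(\omega)}(B)=\chi_i(\sigma_i)$. Jensen's inequality gives the first bound of (9). The second follows in the same way from the set $B\cup(\Omega\setminus N_j(\xi))$.

*The lower bounds for two and three rounds.* For a single fair coin toss, adding the two inequalities in (9) gives $r_2\ge3/2$.

For $k=3$, let the states at time $2$ be $0$ and $1$, both absorbing, and a fair coin $*$. At time $1$, one state moves to $*$ with rational probability $\pi\in(0,1)$ and to $0$ otherwise. Another state is its mirror image. By symmetry, assume that $\chi_2(*)\ge1/2$, and let $x$ be the value of $\chi_1$ at the first state. Write $\rho=r_3-1$ and $a=2(1-\pi)/\pi$. Then (9) gives
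$$\tfrac{3\pi}4+(1-\pi)x\le(1+\rho)\tfrac\pi2,\qquad\tfrac\pi2(1-x)\le\rho\big(1-\tfrac\pi2\big).$$
That is, $x\le(\rho-\frac12)/a$ and $1-x\le\rho(1+a)$. Adding these and taking the infimum over rational $a>0$ gives $1-\rho\le2\sqrt{\rho(\rho-1/2)}$. Hence $3\rho^2\ge1$.

*The general lower bound.* Let $k\ge3$ and $b\ge2$. At times $1,\dots,k-1$, run a simple random walk on $\{0,\dots,b\}$ that is absorbed at both ends. In the last step, move from $i$ to $1$ with probability $i/b$, and to $0$ otherwise.

Fix $\theta\in(0,1)$. Call $(j,i)$ *high* if $\chi_j(i)>\theta$, and *low* otherwise. By (9), before time $k$ position $0$ is low and position $b$ is high. Let $U_j(i)$ be the probability that the chain started at $(j,i)$ never visits a high state. Define $U'_j(i)$ in the same way for low states. Put $\|U_j\|^2=\sum_{0<i<b}U_j(i)^2$.

We have $U_j(0)=1$ and $U_j(b)=0$. For $j\le k-2$ and $0<i<b$, the value $U_j(i)$ is either $0$ or the average of $U_{j+1}(i\pm1)$. Expanding the squares therefore gives
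$$\frac12\sum_{|i-i'|=1}\big(U_j(i)-U_{j+1}(i')\big)^2=1-U_{j+1}(1)+\|U_{j+1}\|^2-\|U_j\|^2.$$
The same identity holds for $U'$, with $b-1$ in place of $1$.

The ordered pairs in the sum form two zigzag paths from position $0$ to position $b$. On either path, let $a$ be the first high position. Then $U$ falls from $1$ to $0$ in $a$ steps, and $U'$ rises from $0$ to $1$ in $b-a+1$ steps. By Cauchy–Schwarz, the squares along the path sum to at least $1/a+1/(b-a+1)\ge4/(b+1)$. Also $\|U_j\|^2+\|U_j'\|^2\le b$, since one of $U$ and $U'$ vanishes at each state. Summing over $j$,
$$\sum_{j=2}^{k-1}\big(1-U_j(1)+1-U'_j(b-1)\big)\ge\frac{4(k-2)}{b+1}-b.$$
By (9), the integral of the left side over $\theta$ is at most $2(k-2)r_k/b$. So
$$r_k\ge\frac{2b}{b+1}-\frac{b^2}{2(k-2)},$$
and we take $b=\lceil k^{1/3}\rceil$.

*Strict growth.* We know that $r_1<r_2$. Let $k\ge2$, suppose that $r_{k-1}<r_k$, and put $\rho=r_{k+1}-1<1$. Choose $\eta\in(0,1)$ so small that
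$$s=\eta\Big(1-\rho\,\frac{1+\eta}{1-\eta}\Big)>0.$$
Take a $k$-scenario, condition on $E_1$, and let $q_v=\Pr[v\in C]$. We construct two strategies.

For the first, give each $v$ a new partner $v'$ on the opposite side. Reveal all edges $vv'$ in an extra round $0$. With probability $1-\eta$, continue with the given scenario and the cover $C\cup\{v':v\notin C\}$. Otherwise reveal no more edges, and let the cover consist of all partners. Take a $(1+\rho)$-good strategy for this $(k+1)$-scenario, and use its later rounds in the original scenario.

Put $q=(1-\eta)q_v$, and let $\Lambda_v$ be the resulting waste at $v$ in the original scenario. Goodness at $v'$ and at $v$ gives
$$q(1-z_v^0)\le\rho(1-q),\qquad\eta z_v^0+(1-\eta)\Lambda_v\le\rho q.$$
Thus $\Lambda_v\le\rho q_v$ always. If $q_v\ge1/2$, the first inequality gives $\eta z^0_v\ge s$, and so $\Lambda_v\le(\rho-s)q_v$.

The second strategy plays $z_v^1=\mathbf 1[q_v\ge1/2]$, followed by an $r_{k-1}$-good strategy for the remaining rounds. Its waste is at most $(r_{k-1}-1)q_v$ if $q_v<1/2$, and at most $1-q_v\le q_v$ otherwise.

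Mix the two strategies with weights $1-\beta$ and $\beta$. By convexity,
$$r_k-1\le\max\big\{(1-\beta)(\rho-s)+\beta,\ (1-\beta)\rho+\beta(r_{k-1}-1)\big\}.$$
For small $\beta>0$, both terms are below $\rho$. Hence $r_k<r_{k+1}$. ∎

## 6 Extensions and Discussion

**Below the first step** For $k=1$, the predictor can be obtained from one empirical risk minimization under the pairwise constraints of the history. Suppose that $pK\le n^2$. In (5), take $m=n$, $b=\lceil n/\sqrt{pK}\rceil$, $\ell$ a large multiple of $\ln n$, and $n_1=\max\{n,2K\ell\}$. Then at every round,
$$\mathbb E|\bar y_t-y_t|\le\mathrm{OPT}+\tilde O\Big(\sqrt{p/n}+\sqrt{pK}/n\Big).$$
So $\tilde O(p/\epsilon^2+\sqrt{pK}/\epsilon)$ records suffice for excess loss $\epsilon$ with no slack. By Theorem 2, the exponent $1/2$ of $K$ is optimal.

**Positive slack and no history** In the original setting of Heidari and Krause, a learner can output $1/2$ for $n$ rounds and use those rounds as its history. It then runs CFTS with $k=1$, obtaining decisions $\hat y_t$, and outputs
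$$(1-\lambda_t)/2+\lambda_t\hat y_t,\qquad\lambda_t=\min\{1,\gamma(t-n)_+/K\}.$$
Since $\lambda_t$ changes by at most $\gamma$ within a window, this learner is $(\gamma,K)$-consistent. For $0<\gamma\le1$, the previous paragraph and the AM–GM inequality show that its expected loss is at most $\mathrm{OPT}+\epsilon$ after $\tilde O(p/\epsilon^2)+O(K/\gamma)$ rounds. So their additive delay survives when the class contains unfair hypotheses. With slack, the staircase describes a temporary cost. Without slack, Theorem 2 shows that it can last exponentially long.

**Classification** For binary labels, the absolute loss is the error probability of a decision that is positive with probability $\bar y_t$. Both bounds therefore apply to binary classification, with consistency imposed on these probabilities.

**Limitations** Our guarantees are in expectation, and CFTS does not commit to a member of $\mathcal H$. For $k\ge2$ it relies on minimax strategies, and we make no claim of computational efficiency. The lower bound uses the fact that fairness is judged on the population, which the learner does not know. We do not determine the factor at the jump points $c=2^k$.

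## 7 Conclusion

We determined the accuracy that a consistent learner can guarantee when it must learn which of its hypotheses are fair. The answer depends on how many times the sample size must be squared to exceed the memory. Several questions remain open.

- *The higher steps:* What is $r_k$ for $k\ge4$, and what is the order of $2-r_k$?
- *The transitions:* How does the factor pass from $1$ to $3/2$ when $K$ is of order $n^2$?
- *Other losses and outcomes:* Which game gives the heights for squared loss, or for distributions over more than two classes?

## References

[Ailon et al., 2008] N. Ailon, M. Charikar, and A. Newman. Aggregating inconsistent information: Ranking and clustering. *Journal of the ACM*, 55(5), 2008.

[Assadi et al., 2026] S. Assadi, M. Jiang, and M. Xiang. Semi-streaming matching in a single pass II: Greedy is optimal. arXiv:2607.14656, 2026.

[Bechavod et al., 2020] Y. Bechavod, C. Jung, and Z. S. Wu. Metric-free individual fairness in online learning. arXiv:2002.05474, 2020.

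[Derakhshan et al., 2025] M. Derakhshan, A. Ghasemi, and R. Rajaraman. One-way communication complexity of minimum vertex cover in general graphs. In *ICALP*, 2025.

[Dwork et al., 2012] C. Dwork, M. Hardt, T. Pitassi, O. Reingold, and R. Zemel. Fairness through awareness. In *ITCS*, 2012.

[Gillen et al., 2018] S. Gillen, C. Jung, M. Kearns, and A. Roth. Online learning with an unknown fairness metric. arXiv:1802.06936, 2018.

[Gupta and Kamble, 2021] S. Gupta and V. Kamble. Individual fairness in hindsight. *Journal of Machine Learning Research*, 22, 2021.

[Heidari and Krause, 2018] H. Heidari and A. Krause. Preventing disparate treatment in sequential decision making. In *IJCAI*, 2018.

[Lange et al., 2023] J. Lange, E. Linder, S. Raskhodnikova, and A. Vasilyan. Local Lipschitz filters for bounded-range functions with applications to arbitrary real-valued functions. arXiv:2308.14716, 2023.

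[Lee and Singla, 2020] E. Lee and S. Singla. Maximum matching in the online batch-arrival model. *ACM Transactions on Algorithms*, 16(4), 2020.

[McShane, 1934] E. J. McShane. Extension of range of functions. *Bulletin of the American Mathematical Society*, 40, 1934.

[Mohri et al., 2018] M. Mohri, A. Rostamizadeh, and A. Talwalkar. *Foundations of Machine Learning*. MIT Press, second edition, 2018.

[Petersen et al., 2021] F. Petersen, D. Mukherjee, Y. Sun, and M. Yurochkin. Post-processing for individual fairness. In *NeurIPS*, 2021.

[Rothblum and Yona, 2018] G. N. Rothblum and G. Yona. Probably approximately metric-fair learning. arXiv:1803.03242, 2018.

[Salem et al., 2021] J. Salem, S. Gupta, and V. Kamble. Algorithmic challenges in ensuring fairness at the time of decision. arXiv:2103.09287, 2021.

[Tang and Zhang, 2026] Z. G. Tang and Y. Zhang. A tight bound on online vertex cover under edge arrivals. arXiv:2608.04994, 2026.

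[Veldt, 2022] N. Veldt. Growing a random maximal independent set produces a 2-approximate vertex cover. arXiv:2209.04673, 2022.
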